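# How Much Can a Patient Principal Gain from Her Agent's Ambiguity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time agency model of Dumav (2021), the principal and the agent evaluate contracts at their own worst-case drifts. That paper states that more ambiguity on the agent's side lowers the principal's value. We show that this is false. For ambiguity proportional to effort, we find exactly how far the claim fails for maximal profit in the patient limit. Let $\rho$ be the ratio of the principal's worst-case productivity to the agent's, and let the agent's ambiguity rise so that the ratio becomes $\hat\rho$. Limit profit weakly falls for all convex effort costs and concave utilities if and only if $\rho+\hat\rho\ge2$. Otherwise we give the sharp bound on the factor by which it can rise. For $\hat\rho\le1$ this bound is $\rho/[\hat\rho(2^\rho-1)]$, which can be arbitrarily large. With quadratic costs the sharp uniform bound is $2$. We also show that, when the principal perceives more ambiguity than the agent and the discount rate is small, a credit line is exactly optimal on compact intervals in an explicit range of promised values.

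## 1. Introduction

This paper asks whether a firm should want its worker to understand the technology precisely. Both parties know the drift of output only up to an interval, and each guards against the worst case. A worker with a wider interval expects less from his effort, so he needs stronger incentives and values contingent pay less. It is natural to conclude that he is less profitable to employ. Proposition 7 of Dumav (2021) states this conclusion.

The argument overlooks limited liability. A contract measures the agent's performance against what *he* expects. If the principal is the more pessimistic party, then in her worst case he keeps missing this benchmark. His promised value can drift toward zero, where he can no longer be motivated. A more ambiguous agent has a lower benchmark, and this can help the principal.

We measure this effect when ambiguity is proportional to effort. The analysis has three steps.

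First, Theorem 1 gives an explicit upper bound on the principal's value. It holds at every discount rate and is attained as the parties become patient.

Second, Theorem 2, the main result, takes any level of the principal's ambiguity and any two levels of the agent's. It gives the best possible bound, over all costs and utilities, on the ratio of the two limit profits. For example, suppose that the principal's worst-case productivity is one tenth of the nominal one. Replacing a Bayesian agent by an arbitrarily slightly ambiguous one can then multiply her profit by more than $13$, for suitable costs and utility. The examples work at all sufficiently small positive discount rates. Gains also occur with quadratic costs (Proposition 2).

Third, Dumav leaves open when imprecision makes simple dynamic contracts optimal. Theorem 3 gives a sufficient condition. If the principal perceives strictly more ambiguity than the agent and the discount rate is small enough, then on intervals of promised values in an explicit range she acts as a pure lender. The agent bears all output risk.

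### Related Literature

The model is Dumav's (2021), which combines Sannikov (2008) with the preferences of Chen and Epstein (2002). Possamaï and Touzi (2020) treat the Bayesian model rigorously. With common beliefs, patience restores the first best (Radner 1985; Sannikov 2008). Theorem 1 adapts the score method of Fudenberg and Levine (1994), which bounds payoffs one direction at a time and approaches the bound through smooth frontiers. Our contribution is to evaluate the scores under unequal ambiguity and to solve the resulting extremal problem. The extremal cost resembles the equal-revenue examples of Dütting, Roughgarden and Talgam-Cohen (2019).

Miao and Rivera (2016) and Hansen (2021) study long-term contracts with an ambiguity-averse principal. Mastrolia and Possamaï (2018) and Sung (2022) allow ambiguity on both sides over a finite horizon. Adrian and Westerfield (2009) and de la Rosa (2011) study Bayesian disagreement. In Dütting, Feldman, Peretz and Samuelson (2024), the principal profits from an ambiguity-averse agent by making the contract itself ambiguous. Here contracts are unambiguous, and the agent's ambiguity falls on work rather than on shirking. We know of no earlier bound on the principal's gain in this setting.

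Credit lines implement the optimal contract of DeMarzo and Sannikov (2006), whose agent is risk neutral. Full insurance at a maxmin kink is familiar from Billot, Chateauneuf, Gilboa and Tallon (2000). Dumav and Khan (2017) obtain linear static contracts when the agent has the more precise information.

## 2. A model of dynamic moral hazard with unequal drift ambiguity

Effort lies in $[0,\bar a]$. Its cost $h$ is $C^1$, increasing and strictly convex, with $h(0)=0$. The utility of wages $u$ is continuous, increasing and strictly concave on $[0,\infty)$, and $C^2$ on $(0,\infty)$. It satisfies $u(0)=0$ and $u'(\infty)=0$. Write $\bar u=u(\infty)\le\infty$. We call $(\bar a,h,u)$ the *primitives*.

Under a reference measure, output $X$ is $\sigma>0$ times a Brownian motion on Wiener space. All processes are progressively measurable for the augmented filtration of $X$. For a bounded process $m$, let $E^m$ denote expectation over finite horizons when $X$ has drift $m$. With discount rate $r>0$, put
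$$\langle x\rangle_m=\lim_{T\to\infty}E^m\int_0^T re^{-rt}x_t\,dt .$$

Given effort $a$, party $i\in\{A,P\}$ considers all drifts with $|m_t-a_t|\le\phi^ia_t$, where $\phi^i\in[0,1)$. The worst-case productivities and their ratio are
$$\mu_i=1-\phi^i,\qquad \rho=\mu_P/\mu_A .$$
Thus $\rho$ increases with the agent's ambiguity, and $\rho<1$ means that the principal is the more ambiguous party.

### 2.1. The contracting problem

A contract is a pair $(c,a)$ of a bounded nonnegative wage process and an effort process. The wage bound may depend on the contract. The parties' values are
$$W_0=\inf_{|m-a|\le\phi^Aa}\langle u(c)-h(a)\rangle_m,\qquad V_0=\inf_{|m-a|\le\phi^Pa}\langle m-c\rangle_m .$$
The contract is *incentive compatible* if $a$ maximizes $W_0$ given $c$.

By a change of time scale, $r$ and $\sigma$ matter only through $\varepsilon=r\sigma^2/2$. For $w\in[0,\bar u)$, let $F_\varepsilon(w)$ be the supremum of $V_0$ over incentive-compatible contracts with $W_0=w$. Retiring the agent gives $F_\varepsilon\ge-u^{-1}$. His outside option is zero, so the principal's profit is $\Pi_\varepsilon=\sup_wF_\varepsilon(w)$.

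### Discussion of Assumptions

Proportional ambiguity is Dumav's leading example and satisfies his assumptions (A.1)–(A.4). He admits square-integrable wages and requires a finite horizon. Neither difference affects our counterexamples. They have bounded $u$, in which case our upper bound covers all nonnegative wages. Also, retiring the agent at date $T$ with his continuation value preserves incentives and changes $V_0$ by only $O(e^{-rT})$.

### 2.2. Incentive compatibility

Let $\ell_i(a,x)=ax-\phi^ia|x|$, the minimum of $mx$ over party $i$'s drift set. Let $h^*(z)=\max_a\{az-h(a)\}$, and let $\alpha(z)=h^{*\prime}(z)$ be the maximizer. Then $\ell_A(a,y)-h(a)$ has the unique maximizer $a(y)=\alpha(\mu_Ay)$, and its maximum is $g(y)=h^*(\mu_Ay)$. Both vanish for $y\le0$.

**Lemma 1.** *For each contract, the equations*
$$dW=r\big(W-u(c)+h(a)-\ell_A(a,Y)\big)dt+rY\,dX,\tag{2.1}$$
$$dV=r\big(V+c-\ell_P(a,1+Z)\big)dt+rZ\,dX\tag{2.2}$$
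*have unique solutions with $W,V$ bounded and $Y,Z$ square integrable on finite horizons. Their initial values are the parties' values. The contract is incentive compatible if and only if $a_t=a(Y_t)$ almost everywhere.*

This is the counterpart of Dumav's Propositions 1 and 2. Under drift $a+\theta$ and with $Y\ge0$, equation (2.1) has the term $(\theta+\phi^Aa)Y$ where his recursive equations display $\theta Y$. We therefore derive everything from the sequential problem.

## 3. Basic Properties of the Principal's Value

For $p,y\in\mathbb R$ define
$$G(p,y)=\ell_P\big(a(y),1+py\big)-pg(y),\qquad H(p)=\sup_yG(p,y),\qquad K(p)=\max_{c\ge0}\{-c-pu(c)\}.$$
For a $C^2$ function $f$, put
$$L_f(w;c,y)=G(f',y)-c+f'\,(w-u(c))+\varepsilon y^2f''-f,\qquad \mathcal Lf=\sup_{c\ge0,\;y}L_f .$$
Both $H$ and $\mathcal Lf$ may be infinite. The next lemma requires no smoothness of $F_\varepsilon$.

**Lemma 2.** *Let $J\subset[0,\bar u)$ be a compact interval and let $f\in C^2(J)$.*

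*(a) If $\mathcal Lf\ge0$ on $J$ and $f\le F_\varepsilon$ at the endpoints, then $f\le F_\varepsilon$ on $J$.*

*(b) If $\mathcal Lf\le0$ on $J$ and $f\ge F_\varepsilon$ at the endpoints, then $f\ge F_\varepsilon$ on $J$.*

*Moreover, $F_\varepsilon$ is concave.*

**Theorem 1.** *Let*
$$\bar F(w)=\inf_{p\in\mathbb R}\{H(p)+K(p)+pw\},\qquad \Pi=\sup_{0\le w<\bar u}\bar F(w).$$
*For every $\varepsilon>0$ we have $F_\varepsilon\le\bar F$ and $\Pi_\varepsilon\le\Pi$. As $\varepsilon\to0$, $F_\varepsilon\to\bar F$ pointwise on $(0,\bar u)$, and $\Pi_\varepsilon\to\Pi$.*

Write $\bar F=\min\{D,R\}$, where $D$ is the infimum over $p<0$ and $R$ is the infimum over $p\ge0$. Both branches are described by the *adjusted cost*
$$k_\rho(a)=h(a)+(\rho-1)\,a\,h'(a).$$
Let $\underline k_\rho$ be its convex envelope.

**Proposition 1.**

*(a) If $\rho\le1$, then*
$$D(w)=\max\{\mu_Aa-c:\ u(c)-h(a)\ge w\},\qquad R(w)=\inf_{p\ge0}\max_a\{\mu_Pa+p(w+k_\rho(a))\}.$$

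*(b) If $k_\rho(\bar a)\ge0$, then $R\equiv\mu_P\bar a$.*

*(c) If $\rho\ge1$, then $D(w)=\max\{\mu_Pa-c:\ u(c)-\underline k_\rho(a)\ge w\}$ and $\Pi=D(0)$.*

For $\rho\le1$, the declining branch $D$ is the first best at the *agent's* worst-case productivity. The principal reaches it by passing all risk to him. She cannot profit from betting further against him, because her worst case would then switch to high output.

The rising branch $R$ reflects limited liability. In the principal's worst case, the promised value of an unpaid agent who is just induced to exert effort $a$ has drift $r(W+k_\rho(a))$. If $k_\rho(a)<0$, sustaining this effort requires leaving him a rent.

## 4. Profits and the Agent's Ambiguity

Fix $\phi^P$, and write $\Pi_\varepsilon(\rho)$ and $\Pi(\rho)$ to show the dependence on $\phi^A$. For $\rho<1$, more ambiguity on the agent's side lowers $D$ and raises $R$. The main result determines how much the second effect can outweigh the first.

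**Theorem 2.** *Let $\phi^A<\hat\phi^A$ have ratios $\rho<\hat\rho$, and define*
$$\Lambda(\rho,\hat\rho)=\begin{cases}\dfrac{\rho}{\hat\rho\,(2^\rho-1)}&\text{if }\hat\rho\le1,\\[3mm] \dfrac{\rho}{2^\rho\big(\frac{\hat\rho-\rho}{1-\rho}\big)^{1-\rho}-\hat\rho}&\text{if }1<\hat\rho<2-\rho,\\[4mm] 1&\text{if }\rho+\hat\rho\ge2 .\end{cases}$$

*(a) For all primitives, $\Pi(\hat\rho)\le\Lambda(\rho,\hat\rho)\,\Pi(\rho)$.*

*(b) If $\rho+\hat\rho<2$, then $\Lambda>1$. For every $\Lambda'\in[1,\Lambda)$ there are primitives, with exponential utility, such that $\Pi(\hat\rho)>\Lambda'\,\Pi(\rho)>0$. For these primitives, $\Pi_\varepsilon(\hat\rho)>\Lambda'\,\Pi_\varepsilon(\rho)$ for all sufficiently small $\varepsilon>0$.*

The theorem has three consequences.

First, limit profit weakly falls for all primitives exactly when $\rho+\hat\rho\ge2$. Equivalently, $\mu_P$ must be at least the harmonic mean of the agent's two worst-case productivities.

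Second, Dumav's Proposition 7 does not hold even up to a universal constant. As $\hat\rho\downarrow\rho$, the factor $\Lambda$ tends to $1/(2^\rho-1)$, which is unbounded as $\rho\downarrow0$. The primitives that produce the gain depend on $\rho$ and $\hat\rho$.

Third, the case $\hat\rho=1$ limits the harm done by an agent who is more confident than the principal:
$$\Pi(\rho)\ \ge\ \frac{2^\rho-1}{\rho}\,\Pi(1)\ \ge\ (\ln2)\,\Pi(1)\qquad\text{for }\rho<1 .$$
A patient principal therefore keeps at least 69 percent of her profit under symmetric ambiguity. No uniform constant larger than $\ln2$ is possible.

The idea of the proof is that a low branch $R$ forces marginal cost to grow quickly. That growth in turn limits what the more ambiguous agent can be paid to produce. In the extremal example, $a+k_\rho(a)$ is constant above a level of nearly free effort.

### 4.1. Quadratic costs

Quadratic costs allow smaller gains. They also give a threshold for the cost of the principal's own ambiguity.

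**Proposition 2.** *Let $h(a)=a^2/2$.*

*(a) For all $u$, $\bar a$ and $\rho<\hat\rho$,*
$$\Pi(\hat\rho)\le\frac{1-\min\{\rho,1/2\}}{1-\min\{\hat\rho,1/2\}}\,\Pi(\rho)\le2\,\Pi(\rho).$$
*The first factor is sharp when $\hat\rho\le1/2$. Hence $2$ is the best uniform constant.*

*(b) Suppose that $\rho\le1$ and $\mu_P\bar a\ge D(0)$. Then $\Pi=D(0)$ if and only if $\rho\ge1/2$.*

In (b), $D(0)$ is the limit profit of a principal who shares the agent's ambiguity. So when the effort bound is high enough, the principal's excess ambiguity costs her nothing in the limit until her worst-case productivity falls below half of his.

## 5. Exact Optimality of Credit Lines

We now describe contracts at positive discount rates. Suppose that $\phi^P>\phi^A$. For $\lambda>0$ put
$$S(\lambda)=\max_a\{\mu_Aa-\lambda h(a)\},\qquad \Phi(\lambda)=S(\lambda)+K(-\lambda),$$
and let $c(\lambda)$ maximize $\lambda u(c)-c$. Consider the open set
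$$O=\{w\in(0,\bar u):\ -u^{-1}(w)<D(w)<R(w)\}.$$
In the setting of Proposition 2(b) with $\rho\ge1/2$, this set is all of $(0,\bar u)$. Call an incentive-compatible contract *$\eta$-optimal* if $V_0\ge F_\varepsilon(W_0)-\eta$.

**Theorem 3.** *Let $\phi^P>\phi^A$, and let $I\subset O$ be a compact interval. The following hold for all sufficiently small $\varepsilon>0$.*

*(a) $F_\varepsilon$ is $C^2$ on $I$, with $\lambda=-F_\varepsilon'>0$, and*
$$\varepsilon F_\varepsilon''=-\lambda^2\big(\Phi(\lambda)-\lambda w-F_\varepsilon\big).\tag{5.1}$$

*(b) Start from $w\in I$ and use $Y_t=1/\lambda(W_t)$ and $c_t=c(\lambda(W_t))$ until $W$ reaches an endpoint of $I$. If this rule is followed by $\eta$-optimal contracts, where $\eta\ge0$, the whole contract is $\eta$-optimal. Conversely, every optimal contract starting from $w$ follows this rule until that time. Under the rule,*
$$dF_\varepsilon(W_t)=r\big(F_\varepsilon(W_t)+c_t\big)dt-r\,dX_t.\tag{5.2}$$

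*(c) Suppose also that $D$ is $C^2$ with $D''<0$ near $I$. Let another level $\tilde\phi^P>\phi^A$ have value function $\tilde F_\varepsilon$ and set $\tilde O\supset I$. Then $|F_\varepsilon-\tilde F_\varepsilon|\le e^{-\gamma/\sqrt\varepsilon}$ on $I$, for some $\gamma>0$ independent of $\varepsilon$.*

Equation (5.2) describes a credit line. The balance $F_\varepsilon(W_t)/r$ accrues interest at rate $r$, rises with wages, and falls one for one with output. The principal holds no output risk while the line is in force, and a further increase in her ambiguity leaves (5.1) unchanged.

The intuition is that taking a small share of output has a first-order ambiguity cost for the principal. This cost does not shrink with $\varepsilon$, whereas the benefit of insuring the agent does.

## 6. Concluding Remarks

Under limited liability, the effect of the agent's ambiguity depends on how it compares with the principal's. For proportional ambiguity and patient parties, Theorem 2 identifies when an increase can raise profit and by how much.

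The upper bound in Theorem 1 holds at every discount rate. The counterexamples and Theorem 3 hold at small positive rates. The ratio bounds in Theorem 2(a) and Proposition 2(a) concern the limit only, and we do not know whether they hold at every discount rate. Theorem 3 does not describe the contract outside $I$ or assert that optimal continuations exist there.

# APPENDICES

## Proofs of the Results in Sections 2 and 3

### Proof of Lemma 1

We use the following theorem (Briand and Hu 1998; Royer 2004). Let $f(t,\omega,z)$ be progressive and uniformly Lipschitz in $z$, with $f(\cdot,\cdot,0)$ bounded. Then
$$dU=r(U-f(t,Z))dt+rZ\,dX$$
has a unique solution with $U$ bounded and continuous and $E\int_0^TZ^2dt<\infty$ for all $T$. This gives (2.1) and (2.2).

For bounded $m$, the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities show that $\int Z(dX-m\,dt)$ is a martingale under drift $m$. Hence, for bounded stopping times $\tau$,
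$$U_0=E^m\Big[\int_0^\tau re^{-rt}\big(f(t,Z)-mZ\big)dt+e^{-r\tau}U_\tau\Big]=\langle f(\cdot,Z)-mZ\rangle_m.\tag{A.1}$$
On the agent's drift set, $\ell_A(a,Y)\le mY$, with equality for $m=a-\phi^Aa\operatorname{sgn}Y$. So (A.1) identifies $W_0$ as his value. The same argument with $1+Z$ identifies $V_0$.

Let $(W^*,Y^*)$ be the solution for $f=u(c)+g(y)$. Given any effort process $a$, choose a bounded $m$ with $\ell_A(a,Y^*)-\ell_A(a,Y)=m(Y^*-Y)$. By (A.1),
$$W_0^*-W_0=\langle g(Y^*)-\ell_A(a,Y^*)+h(a)\rangle_m\ge0,$$
with equality exactly when $a=a(Y^*)$ almost everywhere. By uniqueness, each of the conditions $a=a(Y^*)$ and $a=a(Y)$ implies $(W,Y)=(W^*,Y^*)$. They are therefore equivalent. ∎

### Proof of Lemma 2

Take an incentive-compatible contract with $W_0=w\in J$. Let $\tau$ be the first time $W$ reaches an endpoint of $J$, and let $\tau_T=\tau\wedge T$. For $m$ in the principal's drift set, (A.1) and Itô's formula give
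$$V_0-f(w)\le E^m\Big[\int_0^{\tau_T}re^{-rt}\big(L_f(W;c,Y)+\zeta^m\big)dt+e^{-r\tau_T}\big(V_{\tau_T}-f(W_{\tau_T})\big)\Big],\tag{A.2}$$
where
$$\zeta^m=m(1+f'Y)-\ell_P(a,1+f'Y)\ge0 .$$
Equality holds in (A.2) when $m$ minimizes $m(1+Z)$.

(b) Choose $m$ so that $\zeta^m=0$. By the strong Markov property, for almost every history with $\tau<\infty$ the shifted processes satisfy (2.1), (2.2) and $a=a(Y)$. By Lemma 1 they form an incentive-compatible contract, so $V_\tau\le F_\varepsilon(W_\tau)\le f(W_\tau)$. Letting $T\to\infty$ in (A.2) gives $V_0\le f(w)$.

(a) Fix $\eta>0$. By continuity and compactness, there are $\delta>0$ and finitely many pairs $(c,y)$ with the following property. For each $x\in J$, one of the pairs satisfies $L_f>-\eta$ on $J\cap[x-\delta,x+\delta]$.

Starting from $w$, solve the linear equation
$$dW=r\big(W-u(c)-g(y)\big)dt+ry\,dX$$
with such a pair, and recommend effort $a(y)$. Select a new pair whenever $W$ has moved by $\delta$. The coefficients are bounded, so switching times do not accumulate. At $\tau$, start an $\eta$-optimal contract for the endpoint reached.

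By Lemma 1, this contract is incentive compatible and gives the agent $w$. The equality case of (A.2) yields $V_0\ge f(w)-2\eta$. Let $\eta\to0$.

For concavity, add $\eta(w-w_1)(w-w_2)$ to the chord of $F_\varepsilon$ over $[w_1,w_2]$. The resulting $f$ has $f''>0$, so letting $y\to-\infty$ gives $\mathcal Lf=\infty$. Apply (a) and let $\eta\to0$. ∎

### Proof of Theorem 1

**Upper bound.** Fix $p$ and an incentive-compatible contract with $W_0=w$. Take $m=a-\phi^Pa\operatorname{sgn}(1+pY)$. By (A.1), $w=\langle u(c)+g(Y)-mY\rangle_m$. Since $V_0\le\langle m-c\rangle_m$,
$$V_0-pw\le\langle G(p,Y)-c-pu(c)\rangle_m\le H(p)+K(p).$$
This argument needs only $u(c)$, rather than $c$, to be bounded.

**Lower bound.** The function $\bar F$ is concave and lies between $-u^{-1}$ and $H(0)=\mu_P\bar a$. It is therefore continuous on $(0,\bar u)$. Fix $\eta>0$, and fix $w$ in the interior of a compact interval $J\subset(0,\bar u)$. For large $N$, the parabola
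$$f(x)=\bar F(w)-\eta-N(x-w)^2$$
is strictly below $\bar F$ on $J$, and below $-u^{-1}$ at the endpoints. On $J$,
$$H(f')+K(f')+xf'-f\ge\bar F-f>0 .$$
So at each $x$, some pair $(c,y)$ makes $L_f-\varepsilon y^2f''$ positive. This expression is continuous in $x$ and does not involve $\varepsilon$. By compactness, finitely many pairs suffice, with a uniform positive margin. Hence $\mathcal Lf\ge0$ for small $\varepsilon$, and Lemma 2(a) gives $F_\varepsilon(w)\ge\bar F(w)-\eta$.

Finally, concavity gives $\Pi=\sup_{w>0}\bar F(w)$, so $\Pi_\varepsilon\to\Pi$. ∎

### Proof of Proposition 1

Write $a=a(y)$. Since $\ell_P(a,x)\le\mu_Pax$ and $g(y)=\mu_Aay-h(a)$,
$$G(p,y)\le\mu_Pa+p\big[h(a)+(\rho-1)a\mu_Ay\big],\tag{A.3}$$
with equality if $1+py\ge0$. Each effort $a$ is implemented by $y=h'(a)/\mu_A$, and for $a>0$ this is the smallest such $y$.

For $p\ge0$ it follows that $H(p)\ge\max_a\{\mu_Pa+pk_\rho(a)\}$, with equality if $\rho\le1$ or $p=0$. Since $K(p)=0$ for $p\geq0$, this proves (b) and the formula for $R$.

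For $p=-\lambda<0$, put $\beta=\lambda y$. Substitution gives
$$G(-\lambda,y)=\mu_Aa-\lambda h(a)-a\big[(\phi^P-\phi^A)(1-\beta)^++(\phi^P+\phi^A)(\beta-1)^+\big].\tag{A.4}$$
At $\beta=1$ this equals $S(\lambda)=\max_a\{\mu_Aa-\lambda h(a)\}$. Hence $H(-\lambda)=S(\lambda)$ when $\rho\le1$.

When $\rho\ge1$, (A.3) gives $H(-\lambda)\le\max_a\{\mu_Pa-\lambda k_\rho(a)\}$. For the reverse inequality, fix $a$. If $\lambda h'(a)\le\mu_A$, then (A.3) holds with equality at $y=h'(a)/\mu_A$. Otherwise,
$$\mu_Pa-\lambda k_\rho(a)=\mu_Aa-\lambda h(a)+(\rho-1)a\big(\mu_A-\lambda h'(a)\big)\le S(\lambda)\le H(-\lambda).$$
Replacing $k_\rho$ by $\underline k_\rho$ does not change the maximum.

Both formulas for $D$ now follow from Lagrangian duality. The programs are concave, and they are strictly feasible because $w<\bar u$. For $\rho\ge1$ we have $D\le\mu_P\bar a=R$, so $\Pi=D(0)$. ∎

## Proofs of the Results in Section 4

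### Proof of Theorem 2

In Steps 1–4 assume $\rho+\hat\rho<2$, so that $\rho<1$. Put
$$\nu=\max\{1,\hat\rho\},\qquad M=\frac{\mu_P}{\min\{1,\hat\rho\}},\qquad C_*=\Big(\frac{\nu-\rho}{2(1-\rho)}\Big)^{1-\rho},\qquad q=\frac{2C_*-\nu}{\rho}.$$
Then $\Lambda=M/(q\mu_P)$ and $\mu_P\le M\le\mu_A$. Since $1\le\nu<2-\rho$, we have $\rho q<C_*<1$.

As a function of $\nu$, the quantity $\rho q$ has derivative $\big(\frac{\nu-\rho}{2(1-\rho)}\big)^{-\rho}-1>0$. So $q$ increases from $(2^\rho-1)/\rho$ at $\nu=1$ to the limit $1$ at $\nu=2-\rho$. Thus $0<q<1$ and $\Lambda>1$.

Finally, for $C>0$ define
$$z_C(a)=\frac1\rho\big((a/C)^n-1\big)^+,\qquad n=\frac{\rho}{1-\rho}.$$

**Step 1. A lower bound on marginal cost.** Fix $p\ge0$ and let $C=H(\mu_Pp)/\mu_P$, computed at the ratio $\rho$. We claim that
$$p\,h'(a)\ge z_C(a)\qquad\text{for all }a\in[0,\bar a].\tag{A.5}$$
We have $C=\max_a\{a+pk_\rho(a)\}$. This is positive, because $k_\rho(a)/a\to\rho h'(0)\ge0$ as $a\to0$.

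For $z\ge0$, evaluating $G(\mu_Pp,\cdot)$ at $y=z/\mu_A$ gives
$$\alpha(z)(1+\rho pz)\le C+ph^*(z)=:\xi(z).$$
Hence $\xi'=p\alpha\le p\xi/(1+\rho pz)$, with $\xi(0)=C$. Integration gives $\xi(z)\le C(1+\rho pz)^{1/\rho}$, and therefore $\alpha(z)\le C(1+\rho pz)^{1/n}$. Setting $z=h'(a)$ proves (A.5).

**Step 2. A one-variable minimization.** Let
$$\Psi(C)=C+\int_{\rho q}^1z_C(a)\,da+(\nu-1)z_C(1).$$
This function is convex on $(0,\infty)$, because $C\mapsto z_C(a)$ is convex. For $C\in[\rho q,1]$, integration gives
$$\Psi(C)=2C+\frac{(\nu-\rho)C^{-n}-\nu}{\rho},\qquad \Psi'(C)=2-\frac{\nu-\rho}{1-\rho}\,C^{-1/(1-\rho)}.$$
The derivative vanishes at the interior point $C_*$, where $(\nu-\rho)C_*^{-n}=2(1-\rho)C_*$. Therefore
$$\min_{C>0}\Psi(C)=\Psi(C_*)=q.\tag{A.6}$$

**Step 3. The bound.** By Proposition 1, $\Pi(\hat\rho)\le Ma^*-c$ for some $(a^*,c)$ with $u(c)\ge\underline k_\nu(a^*)$. Since $\Pi(\rho)\ge0$, we may assume that $Ma^*-c=sMa^*>0$, with $s\in(0,1]$. Note that $\underline k_\nu\ge h$, and put
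$$w^*=\underline k_\nu(a^*)-h(\rho qa^*)\ge0.$$
We show that, at the ratio $\rho$, both $R(sw^*)$ and $D(sw^*)$ are at least $sq\mu_Pa^*$.

Take $p$ and $C$ as in Step 1. By (A.5),
$$pk_\nu(a)\ge ph(a)+(\nu-1)az_C(a).$$
The right side is convex in $a$, so it is also a lower bound for $p\underline k_\nu$. Using (A.5) again, and then (A.6),
$$C+pw^*\ge C+\int_{\rho qa^*}^{a^*}z_C(a)\,da+(\nu-1)a^*z_C(a^*)=a^*\Psi(C/a^*)\ge qa^*.$$
Taking the infimum over $p$ gives $R(w^*)\ge q\mu_Pa^*$. Since $R$ is concave and $R(0)\ge0$, we get $R(sw^*)\ge sq\mu_Pa^*$.

Next take the effort $a'=(s\rho q+1-s)a^*$, with the same wage $c=(1-s)Ma^*$. By convexity of $h$,
$$u(c)-h(a')\ge\underline k_\nu(a^*)-sh(\rho qa^*)-(1-s)h(a^*)\ge sw^*.$$
So $sw^*<\bar u$. Since $\mu_A\rho=\mu_P$ and $M\le\mu_A$,
$$D(sw^*)\ge\mu_Aa'-c\ge sq\mu_Pa^*.$$
Consequently $\Pi(\rho)\ge sq\mu_Pa^*\ge\Pi(\hat\rho)/\Lambda$.

**Step 4. Sharpness.** Choose $\bar a\ge M/\mu_P$ so large that $(\hat\rho-\rho)z_{C_*}(\bar a)\ge1$. For $\delta>0$ take
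$$h(a)=\int_0^az_{C_*}(x)\,dx+\frac{\delta a^2}2,\qquad u(c)=\bar u\,(1-e^{-c/\delta}),\qquad \bar u=q-C_* .$$
Let $k^0$ denote adjusted costs at $\delta=0$. By (A.6), $\bar u=k^0_\nu(1)>0$. These primitives satisfy the assumptions of Section 2.

For $a>C_*$, the derivative of $a+k^0_\rho(a)$ is $1+\rho z_{C_*}-(1-\rho)az_{C_*}'=0$. Hence
$$a+k^0_\rho(a)=\min\{a,C_*\}.$$
Using $p=\mu_P$ in the formula for $R$, and $w<\bar u$, we obtain
$$\Pi(\rho)\le\mu_P\big(C_*+\bar u+\delta\bar a^2/2\big)=\mu_P\big(q+\delta\bar a^2/2\big).$$

At the ratio $\hat\rho$,
$$k^0_{\hat\rho}(\bar a)=C_*-\bar a+(\hat\rho-\rho)\,\bar a\,z_{C_*}(\bar a)\ge C_*>0.$$
For small $\delta$, Proposition 1(b) then shows that the rising branch equals $\mu_P\bar a\ge M$.

For fixed $a<1$ we have $k^0_\nu(a)<\bar u$. So the constraint $u(c)\ge\underline k_\nu(a)$ can be met with $c=O(\delta)$, and the declining branch at $w=0$ is at least $Ma-O(\delta)$. Hence $\liminf_{\delta\to0}\Pi(\hat\rho)\ge M$.

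It follows that $\Pi(\hat\rho)>\Lambda'\Pi(\rho)$ for small $\delta$, and Step 3 gives $\Pi(\rho)>0$. The claim for small $\varepsilon$ follows from Theorem 1.

**Step 5. The case $\rho+\hat\rho\ge2$.** The adjusted cost increases with the ratio. By Proposition 1(c), $\Pi$ is therefore nonincreasing on $[1,\infty)$. This settles the case $\rho\ge1$. If $\rho<1$, take $\rho'\in(1,2-\rho)$. Then
$$\Pi(\hat\rho)\le\Pi(\rho')\le\Lambda(\rho,\rho')\,\Pi(\rho),$$
and $\Lambda(\rho,\rho')\to1$ as $\rho'\uparrow2-\rho$. ∎

### Proof of Proposition 2

Here $k_\rho(a)=(\rho-\frac12)a^2$. For $\rho\ge1/2$, Proposition 1 gives $\Pi=\min\{D(0),\mu_P\bar a\}$, which is nonincreasing in $\rho$ for fixed $\phi^P$. For $\rho<1/2$, the minimax theorem gives
$$R(w)=\mu_P\min\Big\{\bar a,\sqrt{2w/(1-2\rho)}\Big\}.$$
In this case $R$ is continuous with $R(0)=0$, while $D$ is strictly decreasing with $D(0)>0$. So $\Pi<D(0)$. This proves (b).

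For (a), the monotonicity just noted reduces the problem to $\rho<\hat\rho\le1/2$. At such ratios, $\bar F$ reaches a level $\pi\ge0$ if and only if some $c\ge0$ satisfies
$$\pi\le\mu_P\bar a,\qquad \pi+c\le\mu_A\bar a,\qquad 2\mu_P^2\,u(c)\ge(1-2\rho)\pi^2+\rho^2(\pi+c)^2.$$
The last expression equals $(1-\rho)^2\pi^2+2\rho^2\pi c+\rho^2c^2$. Hence, if $(\hat\pi,c)$ meets these conditions at $\hat\rho$, then $\big(\frac{1-\hat\rho}{1-\rho}\hat\pi,\,c\big)$ meets them at $\rho$. This proves the bound.

For $u(c)=1-e^{-c/\delta}$ and $\bar a=3$, the same conditions give $\Pi(\rho)\to\sqrt2\,\mu_P/(1-\rho)$ as $\delta\to0$, for each $\rho\le1/2$. This proves sharpness. ∎

## Proof of the Result in Section 5

### Proof of Theorem 3

**Step 1. The limit frontier.** The concave function
$$D(w)=\max_a\{\mu_Aa-u^{-1}(w+h(a))\}$$
is touched from below at each $w>0$ by a differentiable function with negative slope. So $D$ is $C^1$, and $\lambda_0=-D'>0$ is the multiplier in its program. Put
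$$B(w,v,\lambda)=\Phi(\lambda)-\lambda w-v .$$
Then $B(w,D(w),\lambda)\ge0$ for all $\lambda>0$, with equality at $\lambda_0(w)$. The function $\Phi$ is $C^1$, because the maximizers that define it are unique.

On $O$ the maximizing effort is positive, so $S(\lambda_0)>0$. Hence, for $w\in O$, the point $(w,D(w),\lambda_0(w))$ lies in the open set
$$\mathcal N=\Big\{(w,v,\lambda):\ \lambda>0,\ |B(w,v,\lambda)|<\tfrac{1-\rho}2S(\lambda)\Big\}.$$

The concave functions $F_\varepsilon$ converge on $O$ to the $C^1$ function $D$. Their supergradients therefore converge to $D'$ uniformly on $I$ (Rockafellar 1970, Theorem 24.5). Fix $\varepsilon$ so small that $(w,F_\varepsilon(w),-p)\in\mathcal N$ for all $w\in I$ and all $p\in\partial F_\varepsilon(w)$.

**Step 2. A local solution.** Fix $w_0\in I$. Modify $-\lambda^2B/\varepsilon$ outside a neighborhood of the compact set $\{(w_0,F_\varepsilon(w_0),-p):p\in\partial F_\varepsilon(w_0)\}$, so that it becomes bounded and continuous.

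By Schauder's theorem, a second-order equation with bounded continuous right side has a $C^2$ solution for any Dirichlet data. Let $f$ solve the modified equation (5.1) with $f=F_\varepsilon$ at $w_0\pm\delta$. Its slope is within $O(\delta)$ of the chord slope, which converges to a supergradient at $w_0$. So for small $\delta$, the function $f$ solves (5.1) itself, and $(w,f,-f')$ stays in $\mathcal N$.

Write $\lambda=-f'$ and $b=B(w,f,\lambda)$. Then
$$b'=\big(\Phi'(\lambda)-w\big)\lambda^2b/\varepsilon .$$
At an endpoint, $b\ge D-F_\varepsilon\ge0$. Since this equation is linear in $b$, we have $0\le b<\frac{1-\rho}2S(\lambda)$ throughout.

**Step 3. Verification.** With $\beta=\lambda y$, equation (5.1) gives
$$\mathcal Lf=\sup_y\big\{G(-\lambda,y)-S(\lambda)+b(1-\beta^2)\big\}.$$
The expression in braces is zero at $\beta=1$. It is negative elsewhere:

- If $\beta\le0$, then $G=0$ and $b<S$.
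- If $\beta>1$, then $a(y)\ge a(1/\lambda)>0$. So (A.4) gives $G<S$.
- If $0<\beta<1$, let $x=\mu_Aa-\lambda h(a)$, so that $x\le\min\{S,\mu_Aa\}$. Since $\phi^P-\phi^A=(1-\rho)\mu_A$, equation (A.4) gives
$$G\le x\,[1-(1-\rho)(1-\beta)]\le S\,[1-(1-\rho)(1-\beta)].$$
The expression is therefore at most $(1-\beta)\big(2b-(1-\rho)S\big)<0$.

Thus $\mathcal Lf=0$, with the unique maximizer $(c(\lambda),1/\lambda)$. Lemma 2 gives $f=F_\varepsilon$ near $w_0$, which proves (a).

**Step 4. The credit line.** Under the rule in (b), extended by constants outside $I$, the equation for $W$ has bounded measurable drift. Its volatility is Lipschitz, bounded, and bounded away from zero. Such an equation has a strong solution (Zvonkin 1974). Itô's formula and (5.1) give (5.2).

Take $f=F_\varepsilon$ and $J=I$ in (A.2). Under the rule, both $L_f$ and $\zeta^m$ vanish. The equality case of (A.2) then shows that $\eta$-optimal continuations give an $\eta$-optimal contract.

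Conversely, take an optimal contract and choose $m$ with $\zeta^m=0$. In (A.2) the left side is zero, $L_f\le0$, and $V_\tau\le F_\varepsilon(W_\tau)$. Hence $L_f=0$ almost everywhere before $\tau$. Uniqueness of the maximizer proves (b).

**Step 5. Dependence on $\phi^P$.** Take compact intervals $I\subset I_1\subset I_2\subset I_3\subset O\cap\tilde O$, each in the interior of the next, with $D\in C^2$ and $D''<0$ on $I_3$. Choose a smooth $\chi\ge0$ that vanishes on $I_2$, is positive at the endpoints of $I_3$, and satisfies $D'-\chi'<0$.

For $f=D-\chi-C\varepsilon$, the choice $y=-1/f'$ gives
$$\mathcal Lf\ge D-f+\varepsilon f''/(f')^2\ge0$$
when $C$ is a large constant. For small $\varepsilon$, Theorem 1 gives $f\le F_\varepsilon$ at the endpoints of $I_3$. Lemma 2(a) then gives $D-C\varepsilon\le F_\varepsilon\le D$ on $I_2$. Concavity, applied to difference quotients with step $\sqrt\varepsilon$, gives $F_\varepsilon'-D'=O(\sqrt\varepsilon)$ on $I_1$. The same bounds hold for $\tilde F_\varepsilon$.

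The function $\Phi'$ is the inverse of $\lambda_0$, so it is Lipschitz on $\lambda_0(I_3)$. Hence $B=O(\varepsilon)$ and $\partial_\lambda B=O(\sqrt\varepsilon)$ on the segment joining $(F_\varepsilon,-F'_\varepsilon)$ to $(\tilde F_\varepsilon,-\tilde F'_\varepsilon)$.

By (a), both functions solve (5.1) on $I_1$. Their difference $\Delta$ therefore satisfies
$$\varepsilon\Delta''=A_1\Delta+A_2\Delta',\qquad A_1\ge A_0>0,\qquad |A_2|\le C'\sqrt\varepsilon,$$
with $A_0$ and $C'$ independent of $\varepsilon$.

Choose $\gamma_0>0$ with $\gamma_0^2+C'\gamma_0\le A_0$, and let $\delta$ be the distance from $I$ to the endpoints of $I_1$. For $w_0\in I$, the function $\cosh(\gamma_0(w-w_0)/\sqrt\varepsilon)$ is a supersolution of this linear equation. The maximum principle on $[w_0-\delta,w_0+\delta]$ gives
$$|\Delta(w_0)|\le\frac{C\varepsilon}{\cosh(\gamma_0\delta/\sqrt\varepsilon)} .$$
This proves (c), with $\gamma=\gamma_0\delta$. ∎
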